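\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\range}{range}

\title{Exactly Uniform Leakage in Linear Analog Secure Distributed Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In analog secure distributed matrix multiplication (SDMM), evaluation points on the unit circle make every single server learn the same amount about the inputs. We ask whether larger coalitions can also be treated equally. We consider linear schemes over the complex numbers with exact decoding and circular Gaussian masks of arbitrary covariance. Such a scheme is called $X$-uniform if, for independent Gaussian input blocks of any variances, the leakage to a coalition of at most $X$ servers is finite and depends only on its size. We prove that $2$-uniform schemes exist and that $3$-uniform schemes do not. A $2$-uniform scheme cannot be real and cannot partition the matrices, and its least possible recovery threshold with $N$ servers is $5N/9+O(1)$. The obstruction for three servers is a rigidity property of Gaussian sharing of one secret: uniformity for coalitions of sizes one, two and three forces uniformity for all sizes, and then every share is needed to recover the secret.
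\end{abstract}

\section{Introduction}

In secure distributed matrix multiplication, a user sends masked versions of two matrices to $N$ servers and computes the product from the fastest responses. Over a finite field, any $X$ colluding servers learn nothing, so it does not matter which servers collude. Analog schemes use Gaussian masks instead. Every coalition then learns something, and the amount depends on its members.

Makkonen and Hollanti \cite{MH22} observed this effect for Shamir sharing over the reals, where the leakage of a share depends on the modulus of its evaluation point. It is one of their reasons for moving the points to the complex unit circle. This makes single servers equal, but not pairs: in Example~\ref{ex:pairs} below, the signal-to-noise ratios of two pairs can differ by a factor close to five. We determine how far the equalization can be taken when the code and the covariance of the masks may be chosen freely.

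\subsection{Related Work}

Secret sharing and coded computation with Gaussian masks were developed in \cite{SMA20,SMA21,TW21}. Analog MatDot and GASP codes were given in \cite{MH22}, and \cite{MH25} contains further constructions and explicit noise levels. The security guarantees in \cite{MH22,MH25} bound the leakage to the worst coalition. We know of no earlier study of equal leakage to coalitions in this setting. For discrete secrets, schemes whose leakage depends only on the size of the coalition are called uniform or leakage symmetric \cite{YFF19,CK24}, and ramp Shamir sharing is a standard example.

The closest analogue is in frame theory, where one asks that all erasure patterns of a given size cause the same error. For two erasures this leads to equiangular tight frames \cite{HP04}, and for three erasures the real and complex cases differ \cite{BP05,HS12}. Our condition is a different one, since our mask vectors need not be equiangular or form a tight frame. The Paley frames \cite{XZG05,Ren07} satisfy both conditions and give our first example.

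We borrow several techniques. Proposition~\ref{prop:two} is the usual obstruction to multiplicative secret sharing \cite{CDM00}. Passing from vectors to rank-one matrices is Gerzon's method for equiangular lines \cite{LS73}. One step of Proposition~\ref{prop:classes} is a Castelnuovo-type argument, of the kind that characterizes Reed--Solomon codes by their small products \cite{MZ15}.

\subsection{Motivation and Contribution}

If leakage is not uniform, an adversary gains by choosing which servers to corrupt, and the noise must be set for the best such choice. The schemes of \cite{MH22} are $1$-uniform in the sense of Definition~\ref{def:uniform}. They allow partitioning, and their recovery thresholds do not grow with $N$. For the linear Gaussian schemes of Section~\ref{sec:model} we prove the following.
\begin{itemize}
\item There are $2$-uniform schemes with arbitrarily small leakage. For every $N\ge27$ there is one with recovery threshold less than $5N/9+13$ (Theorem~\ref{thm:construction}).
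\item No scheme is $3$-uniform, and no real scheme is $2$-uniform, whatever the number of servers and masks (Theorem~\ref{thm:three}). This follows from a rigidity theorem for secret sharing (Theorem~\ref{thm:rigid}).
\item A $2$-uniform scheme partitions neither matrix (Theorem~\ref{thm:partition}), and its recovery threshold exceeds $5N/9$ (Theorem~\ref{thm:threshold}).
\end{itemize}
All of these results concern exact equality of leakage for a fixed assignment of shares to servers. Remark~\ref{rem:scope} discusses weaker requirements.

\section{Preliminaries}

\subsection{Linear SDMM Model}\label{sec:model}

A \emph{sharing} of $a\in\CC^p$ is a pair $(F,\Sigma)$, where $F\in\CC^{N\times p}$ and $\Sigma\in\CC^{N\times N}$ is positive semidefinite. The vector of shares is
\[
y=Fa+z,\qquad z\sim\mathcal{CN}(0,\Sigma),
\]
where $z$ is circular and independent of $a$. The sharing is \emph{recoverable} if $Fa\in\range\Sigma$ implies $a=0$. For $T\subseteq[N]$ we write $y_T$ and $F_T$ for the rows in $T$, and $\Sigma_T$ for the principal submatrix. The all-ones vector is $\one$.

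A \emph{scheme} for computing $AB$ has three phases, as in \cite{MH22,MH25}.
\begin{itemize}
\item Encoding: Each matrix is cut into blocks of equal size, for instance by the inner or outer product partition. One sharing is applied entrywise to the blocks of $A$, and another to the blocks of $B$. The masks are independent across entries and across the two matrices. Server $i$ receives one encoded block $\widetilde A_i$ and one encoded block $\widetilde B_i$.
\item Computation: Server $i$ returns $\widetilde A_i\widetilde B_i$.
\item Decoding: A set of servers \emph{decodes} if each block of $AB$ is a fixed linear combination of their responses, for all inputs and almost all masks. The set $[N]$ must decode. The \emph{recovery threshold} $K$ is the least number such that any $K$ servers decode.
\end{itemize}
By continuity, the decoding identities hold for all masks in the ranges of the covariance matrices. Both sharings are therefore recoverable, since otherwise a nonzero input could have all of its shares equal to zero. A scheme is \emph{real} if $F$ and $\Sigma$ are real in both sharings. It is \emph{unpartitioned} if each matrix is a single block.

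\begin{Definition}\label{def:uniform}
A sharing is $X$-uniform if, for every diagonal $\Lambda\ge0$ and $a\sim\mathcal{CN}(0,\Lambda)$, the mutual information $I(a;y_T)$ is finite and depends only on $|T|$ for $|T|\le X$. A scheme is $X$-uniform if both of its sharings are.
\end{Definition}

Mutual information adds over independent entries. Hence it is equivalent to impose the same condition on $I(A,B;\widetilde A_T,\widetilde B_T)$, for independent circular Gaussian entries whose variance may be chosen separately in each block.

Any scheme contains an unpartitioned one: keep one block of $A$ and one of $B$ whose product occurs in $AB$, and set the other blocks to zero. This preserves $X$-uniformity.

\subsection{Leakage of a Single Block}

Let $p=1$ and define
\[
v(T)=\min\{w^*\Sigma_Tw:\ w\in\CC^T,\ w^*F_T=1\},
\]
with $v(T)=\infty$ if $F_T=0$. This is the least variance of an unbiased linear estimate of $a$ from $y_T$. We call $T$ \emph{unqualified} if $v(T)>0$. The sharing is recoverable exactly when $v([N])=0$.

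By the Lagrange condition, a feasible $w$ is optimal if and only if $\Sigma_Tw$ is a multiple of $F_T$, and in that case
\begin{equation}\label{eq:opt}
\Sigma_Tw=v(T)F_T .
\end{equation}
The residual $y_T-F_Tw^*y_T$ does not involve $a$. By \eqref{eq:opt} it is uncorrelated with $w^*z_T$, and hence independent of it. So, for any distribution of $a$, the coalition effectively observes $a$ plus Gaussian noise of variance $v(T)$. For $a\sim\mathcal{CN}(0,\lambda)$ with $\lambda>0$, the leakage is $\log(1+\lambda/v(T))$. Thus $X$-uniformity means that $v(T)=v_{|T|}>0$ for $1\le|T|\le X$. In particular, an unpartitioned $X$-uniform scheme has uniform leakage for \emph{every} joint distribution of $A$ and $B$.

\begin{Example}\label{ex:pairs}
The MatDot code of \cite{MH22} with one block and two masks has $y_i=a+r_1\alpha_i+r_2\alpha_i^2$, where $|\alpha_i|=1$ and the masks are independent with variance $\sigma^2$. For $T=\{i,j\}$, the number $\sigma^2/v(T)=\sigma^2F_T^*\Sigma_T^{-1}F_T$ is the squared norm of the mask vector that cancels $a=1$ on $T$. Reading this vector from $(1-x/\alpha_i)(1-x/\alpha_j)$ gives
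\[
\sigma^2/v(T)=1+|\alpha_i+\alpha_j|^2 .
\]
This equals $1$ for opposite points and approaches $5$ for nearby points.
\end{Example}

\begin{Proposition}\label{prop:two}
In an unpartitioned scheme, let $U$ be unqualified for $A$ and let $U'$ be unqualified for $B$. Then $U\cup U'$ does not decode.
\end{Proposition}
\begin{proof}
There is $z\in\range\Sigma$ with $(F+z)_U=0$. Otherwise some $w$ supported on $U$ would satisfy $w^*\Sigma=0$ and $w^*F=1$, giving $v(U)=0$. Thus any $A$ has masks for which its shares vanish on $U$, and likewise for $B$ and $U'$. All responses from $U\cup U'$ then vanish, even if $AB\ne0$.
\end{proof}

In particular, a $2$-uniform scheme has $N\ge5$.

\subsection{Secret Sharing with Uniform Pairs}

\begin{Proposition}\label{prop:normal}
A recoverable $2$-uniform sharing with $p=1$ has $0<v_2<v_1<\infty$. After each share is divided by a nonzero constant, it takes the form
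\begin{equation}\label{eq:normal}
F=\one,\qquad \Sigma=v_1\one\one^*-\kappa D,\qquad D_{ii}=0,\qquad D_{ij}=1/\beta_{ij}\quad(i\ne j),
\end{equation}
where $\kappa=2(v_1-v_2)$, $\beta_{ji}=\overline{\beta_{ij}}$ and $\re\beta_{ij}=1$. Conversely, a sharing of the form \eqref{eq:normal} with such $\beta_{ij}$ has $v(T)=v_1-\kappa/2$ for every pair $T$.
\end{Proposition}
\begin{proof}
Since $F\ne0$, the value $v_1$ is finite and all $F_i$ are nonzero. Rescale so that $F=\one$, which gives $\Sigma_{ii}=v_1$. If $v_2=v_1$, the $i$th unit vector is optimal for every pair containing $i$. Then \eqref{eq:opt} gives $\Sigma=v_1\one\one^*$, which is not recoverable. Hence $v_2<v_1$.

The matrix $H=(\Sigma-v_2\one\one^*)/(v_1-v_2)$ has unit diagonal. By \eqref{eq:opt}, each of its $2\times2$ principal submatrices has a null vector with coordinate sum $1$. So $|H_{ij}|=1$ and $H_{ij}\neq1$ for $i\ne j$. The numbers $\beta_{ij}=2/(1-H_{ij})$ then have real part $1$ and give \eqref{eq:normal}. For the converse, apply \eqref{eq:opt} to $(w_i,w_j)=(\beta_{ji},\beta_{ij})/2$.
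\end{proof}

To verify $2$-uniformity when $F=\one$ and $\Sigma_{ii}=v_1$, it therefore suffices to check that
\begin{equation}\label{eq:test}
\re\frac1{v_1-\Sigma_{ij}}=\frac1\kappa\quad\text{for all }i\ne j,\qquad 0<\kappa<2v_1 .
\end{equation}

\section{Scheme Constructions}

We give two unpartitioned $2$-uniform schemes. In both, all entries of all mask matrices are independent with distribution $\mathcal{CN}(0,\sigma^2)$.

\subsection{Quadratic Residue Code}

The first scheme keeps the roots of unity of \cite{MH22} and changes the exponents. Let $N\ge7$ be a prime with $N\equiv3\pmod4$, and let $Q$ be the set of nonzero squares modulo $N$. The servers receive the values of
\[
f(x)=A+\sum_{k\in Q}R_kx^k,\qquad g(x)=B+\sum_{k\in Q}S_kx^k
\]
at the $N$th roots of unity. Since $-1$ is not a square, no two elements of $Q$ sum to zero. The mean of the $N$ responses is therefore $AB$.

Here $v_1=\sigma^2(N-1)/2$, and the quadratic Gauss sum gives $\Sigma_{ij}=\sigma^2(-1\pm\mathrm i\sqrt N)/2$ for $i\ne j$. So \eqref{eq:test} holds with $\kappa=\sigma^2(N+1)/2$, and $v_2=\sigma^2(N-3)/4$. Seven servers thus suffice for a $2$-uniform scheme.

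\subsection{Nine-Cell Code}

The second scheme tolerates stragglers. Let $N\ge27$ and divide the servers into nine cells, indexed by $(k,l)\in\{0,1,2\}^2$, each of size at least $\lfloor N/9\rfloor$. Choose distinct $\alpha_1,\dots,\alpha_N$ on the unit circle, and put $\omega=e^{2\pi\mathrm i/3}$ and $\theta=3^{1/4}$. Server $i$ in cell $(k,l)$ receives
\[
\widetilde A_i=A+\omega^kR+\theta\alpha_iR_k,\qquad
\widetilde B_i=B+\omega^lS+\theta\alpha_iS_l .
\]

We check the sharing of $A$, as that of $B$ has the same form. We have $v_1=\sigma^2(1+\theta^2)$. Two servers with the same $k$ have $v_1-\Sigma_{ij}=\sigma^2\theta^2(1-\alpha_i\overline{\alpha_j})$. Two servers with different $k$ have $v_1-\Sigma_{ij}=\sigma^2(1+\theta^2-\omega^{\pm1})$. The real parts of the reciprocals are
\[
\frac1{2\sigma^2\theta^2}\qquad\text{and}\qquad\frac{\theta^2+3/2}{\sigma^2(\theta^4+3\theta^2+3)},
\]
and these agree because $\theta^4=3$. Hence \eqref{eq:test} holds with $\kappa=2\sigma^2\theta^2$, and $v_2=\sigma^2$.

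The responses from cell $(k,l)$ are values at the $\alpha_i$ of a quadratic polynomial. Any three of them determine its constant term $(A+\omega^kR)(B+\omega^lS)$. These nine terms are the values of $(A+xR)(B+x'S)$ on a $3\times3$ grid. A nonzero polynomial of degree at most one in each variable has at most five zeros on the grid, since at most one row can contain more than one zero. So any six of the nine terms determine $AB$ linearly. Leaving four cells with fewer than three responses each takes at least $4(\lfloor N/9\rfloor-2)$ stragglers. We have proved the following.

\begin{Theorem}\label{thm:construction}
For every $N\ge27$ and $\sigma>0$ there is an unpartitioned $2$-uniform scheme with $v_1=(1+\sqrt3)\sigma^2$, $v_2=\sigma^2$ and
\[
K\le N-4\lfloor N/9\rfloor+9<5N/9+13 .
\]
For inputs of finite variance, the leakage to any two servers tends to zero as $\sigma\to\infty$.
\end{Theorem}

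\section{Limits of Uniform Schemes}

\subsection{Analysis of Three Colluding Servers}

Consider a recoverable $2$-uniform sharing in the form \eqref{eq:normal}. For $T\subseteq[N]$ define
\[
w^T_j=\prod_{k\in T\setminus\{j\}}\beta_{kj}\quad(j\in T),\qquad \Psi(T)=\sum_{j\in T}w^T_j .
\]
Then $\Psi$ equals $0$, $1$ and $2$ on sets of size $0$, $1$ and $2$, respectively. Multiplying $w_j^T$ by $D_{ij}$ removes the factor $\beta_{ij}$, so
\[
(\Sigma_Tw^T)_i=v_1\Psi(T)-\kappa\Psi(T\setminus\{i\})\qquad(i\in T).
\]
Suppose that $\Psi(T\setminus\{i\})$ has the same value $s\ne0$ for all $i\in T$. If $\Psi(T)$ were zero, we would have $(w^T)^*\Sigma_Tw^T=0$ and $\Sigma_Tw^T\ne0$, which is impossible for a positive semidefinite matrix. Applying \eqref{eq:opt} to $w^T/\Psi(T)$, we conclude that
\begin{equation}\label{eq:value}
\Psi(T)\ne0\qquad\text{and}\qquad v(T)=v_1-\kappa s/\Psi(T).
\end{equation}
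This applies to every triple, with $s=2$.

Now assume that $v$ is constant on triples. By \eqref{eq:value}, $\Psi$ has a constant real value on triples, which we write as $4-q$. Expanding $\Psi(\{i,l,j\})$ and using $\beta_{ij}+\beta_{ji}=2$ gives
\begin{equation}\label{eq:triple}
\beta_{ij}\beta_{lj}=\beta_{li}\beta_{ij}+\beta_{il}\beta_{lj}-q
\end{equation}
for distinct $i,l,j$. Take any $T$ containing $i$ and $l$, and put $\pi_j=\prod_{k\in T\setminus\{i,l,j\}}\beta_{kj}$ for $j\in T$. By \eqref{eq:triple},
\begin{align*}
\Psi(T)&=\beta_{li}\pi_i+\beta_{il}\pi_l+\sum_{j\in T\setminus\{i,l\}}\beta_{ij}\beta_{lj}\pi_j\\
&=\beta_{li}\Psi(T\setminus\{l\})+\beta_{il}\Psi(T\setminus\{i\})-q\,\Psi(T\setminus\{i,l\}).
\end{align*}
Induction on $|T|$ now shows that $\Psi(T)=s_{|T|}$, where
\begin{equation}\label{eq:rec}
s_0=0,\qquad s_1=1,\qquad s_n=2s_{n-1}-qs_{n-2}.
\end{equation}
By \eqref{eq:value} and another induction, $s_n\ne0$ for $1\le n\le N$, and every set $T$ of size $n$ has $v(T)=v_n:=v_1-\kappa s_{n-1}/s_n$. The recurrence gives $s_n^2-s_{n-1}s_{n+1}=q^{n-1}$, so
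\[
v_n-v_{n+1}=\frac{\kappa q^{n-1}}{s_ns_{n+1}}\qquad(1\le n<N).
\]
Since $v_N=0<v_2$, we have $q\ne0$. None of these differences is therefore zero, and we obtain the following theorem.

\begin{Theorem}\label{thm:rigid}
Let a sharing with $p=1$ be recoverable and $2$-uniform, and let $v$ be constant on triples, with the value zero allowed. Then there is a real $q\ne0$ such that, with $s_n$ as in \eqref{eq:rec}, every nonempty $T$ satisfies
\[
v(T)=2(v_1-v_2)\left(\frac{s_{N-1}}{s_N}-\frac{s_{|T|-1}}{s_{|T|}}\right).
\]
Moreover, every proper subset of $[N]$ is unqualified.
\end{Theorem}

\begin{Remark}
The hypotheses hold for additive sharing, where $F=\one$, $\Sigma=I-\one\one^*/N$, $N\geq 3$ and all $\beta_{ij}=1$. Equation \eqref{eq:triple} is also solved by $\beta_{ij}=1+b(\alpha_j+\alpha_i)/(\alpha_j-\alpha_i)$ with $q=1-b^2$. In that case the constancy of $\Psi$ is a classical identity from the theory of Hall--Littlewood polynomials \cite[Ch.~III]{Mac95}.
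\end{Remark}

Suppose that Theorem~\ref{thm:rigid} applies to the sharing of $A$ in an unpartitioned $2$-uniform scheme. Then $[N-1]$ is unqualified for $A$ and $\{N\}$ is unqualified for $B$. This contradicts Proposition~\ref{prop:two}, because $[N]$ decodes. The theorem applies if the scheme is $3$-uniform. It also applies if the scheme is real, since then all $\beta_{ij}=1$, and \eqref{eq:value} makes $v$ constant on triples. As every scheme contains an unpartitioned one, this proves the next result.

\begin{Theorem}\label{thm:three}
No scheme in the model of Section~\ref{sec:model} is $3$-uniform, and no real scheme in this model is $2$-uniform.
\end{Theorem}

\subsection{Analysis of Partitioning}

Suppose that a recoverable $2$-uniform sharing has $p\ge2$, and keep only its first two columns. Proposition~\ref{prop:normal} applies to each column separately. After rescaling the shares, the columns and $\Sigma$, we may assume that $\Sigma_{ii}=1$, that the first column is $\one$, and that the second column $\gamma$ has entries of modulus one.

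Fix $i\ne j$ and write $\rho=\Sigma_{ij}$ and $\tau=\gamma_i\overline{\gamma_j}$. For the first column, \eqref{eq:test} gives $\rho\ne1$ and $|1-\rho|^2=\kappa\re(1-\rho)$ with $0<\kappa<2$. For the second column it gives the same relation for $\rho\bar\tau$, with some constant $0<\kappa'<2$. Hence
\begin{equation}\label{eq:sides}
0<1-|\rho|^2=(2/\kappa-1)|1-\rho|^2=(2/\kappa'-1)|\tau-\rho|^2 .
\end{equation}
Let $v_2$ and $v_2'$ be the pair values for the two columns. If the two inputs have variances $\lambda$ and $\lambda'$, the leakage to $T=\{i,j\}$ is the logarithm of
\[
\frac{\det(\Sigma_T+\lambda\one\one^*+\lambda'\gamma_T\gamma_T^*)}{\det\Sigma_T}
=1+\frac\lambda{v_2}+\frac{\lambda'}{v_2'}+\lambda\lambda'\frac{|1-\tau|^2}{1-|\rho|^2}.
\]
So $|1-\tau|^2/(1-|\rho|^2)$ is the same for all pairs. It is nonzero because the columns are linearly independent.

Put $\zeta=(1-\tau)/(1-\rho)\neq0$. By \eqref{eq:sides}, neither $|\zeta|$ nor $|1-\zeta|$ depends on the pair. The same is then true of $\re\zeta$ and $|\im\zeta|$. If $\im\zeta=0$, then $\zeta$ is a constant and
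\[
\Sigma=(1-\zeta^{-1})\one\one^*+\zeta^{-1}\gamma\gamma^* .
\]
The range of this nonzero matrix lies in the range of $F$, which contradicts recoverability. If $\im\zeta\ne0$, then
\[
\frac1\kappa=\re\frac{\zeta}{1-\tau}=\frac{\re\zeta}2-\im\zeta\cdot\im\frac1{1-\tau}
\]
shows that $|\im(1-\tau)^{-1}|$ does not depend on the pair. As $\re(1-\tau)^{-1}=1/2$, all distances $|\gamma_i-\gamma_j|=|1-\tau|$ are equal and nonzero. At most three points of the plane are equidistant. Since a $2$-uniform scheme has $N\ge5$, we get the following.

\begin{Theorem}\label{thm:partition}
A recoverable $2$-uniform sharing with $N\ge4$ has $p=1$. Hence every $2$-uniform scheme is unpartitioned.
\end{Theorem}

It follows that no choice of evaluation points or mask covariance makes a MatDot or GASP code of \cite{MH22} with $X\ge2$ masks $X$-uniform. The only case not yet excluded has one block and two masks. There the evaluation points must be distinct by Proposition~\ref{prop:normal}, so every triple recovers the secret, contrary to Theorem~\ref{thm:rigid}.

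\subsection{Analysis of the Recovery Threshold}

We show that the servers of a recoverable $2$-uniform sharing with $p=1$ can be divided into three unqualified sets.

Take the form \eqref{eq:normal} and scale $\Sigma$ so that $\kappa=1$. Write $\Sigma_{ij}=\langle u_i,u_j\rangle$ with $u_i\in\CC^d$, where the inner product is linear in its first argument. Then $v(T)$ is the squared distance from the origin to the complex affine hull of $\{u_i:i\in T\}$. Put
\[
h(u,u')=2(\langle u,u'\rangle-v_2).
\]
A \emph{configuration} is a finite subset of $\CC^d$ on which $h(u,u)=1$ and $|h(u,u')|=1$. For $i\ne j$ we have $h(u_i,u_j)=1-2/\beta_{ij}$, which has modulus one and differs from $1$. So the $u_i$ are distinct and form a configuration. A complex affine line is \emph{rich} if it contains at least three points of a given configuration.

\begin{Proposition}\label{prop:line}
Let $L=c+\CC e$ be a rich line, where $\|e\|=1$ and $c\perp e$. Then $h(c,c)=0$. No point of the configuration on $L$ is orthogonal to $e$. Every point $u$ of the configuration outside $L$ satisfies $u\perp e$ and $|h(c,u)|=1$.
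\end{Proposition}
\begin{proof}
All points have squared norm $v_2+1/2$. Those on $L$ are thus of the form $c+ze$, with $z$ on a circle $|z|=\varrho>0$. For any point $u$ of the configuration, put $\xi=\langle c,u\rangle-v_2$ and $\eta=\langle e,u\rangle$. Then $|\xi+z\eta|=1/2$ at three points of this circle. So $\re(\bar\xi\eta z)$ takes the same value at three noncollinear points, which forces $\xi\eta=0$.

Taking $u$ on $L$ gives $\|c\|^2=v_2$ and $\varrho^2=1/2$. For general $u$ with $\eta\ne0$ we get $\langle c,u\rangle=v_2$ and $|\eta|^2=1/2$. The projection $c+\bar\eta e$ of $u$ onto the span of $c$ and $e$ then has the same norm as $u$, so $u\in L$. Points outside $L$ therefore have $\eta=0$ and $|\xi|=1/2$.
\end{proof}

We call $c$ the \emph{center} of $L$. Any other rich line $L'=c'+\CC e'$ has two configuration points outside $L$, so all of $L'$ is orthogonal to $e$. Likewise $L\perp e'$. Hence the two lines share no point of the configuration, and $|h(c,c')|=1$.

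Let $\mathcal P_0$ be the set of those $u_i$ that lie on no rich line. Let $\mathcal P$ consist of $\mathcal P_0$ and the centers of the rich lines. Then $\mathcal P$ is orthogonal to the direction of every rich line. On $\mathcal P\times\mathcal P$ we have $|h|=1$, except that $h(c,c)=0$ for centers.

Write $\hat u=(1,u)$, viewed as a column vector. A \emph{relation} on a set of points is a \emph{real} vector $\mu$ with $\sum_u\mu_u\hat u=0$. For a relation on $\mathcal P$, expanding $|h|^2$ gives
\[
4\Big\|\sum_u\mu_uuu^*\Big\|_F^2=\sum_{u,u'}\mu_u\mu_{u'}|h(u,u')|^2=-\sum_{\text{centers }c}\mu_c^2 .
\]
Hence every relation on $\mathcal P$ is supported on $\mathcal P_0$ and satisfies
\begin{equation}\label{eq:lift}
\sum_u\mu_u\hat u\hat u^*=0 .
\end{equation}
The same computation proves \eqref{eq:lift} for relations on any configuration.

A \emph{circuit} is a minimal support of a nonzero relation. A set is \emph{connected} if any two of its points lie in a circuit contained in it. We use two standard matroid facts \cite[Ch.~4]{Oxl11}. The union of two intersecting connected sets is connected. Also, the real rank of the vectors $\hat u$ of a set is the sum of the ranks of its maximal connected subsets, which are called its components.

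Let a circuit of a configuration have $k$ points and complex affine dimension $n$. Sylvester's rank inequality applied to \eqref{eq:lift} gives $2(n+1)\le k$. The real affine dimension of the circuit is $k-2$, and this is at most $2n$. So $k=2n+2$, and the real and complex affine hulls of the circuit coincide. They then coincide for every connected set, because $\mathrm i(u-u')$ is a direction of the real hull for any two of its points $u,u'$. We refer to the complex dimension of this hull as the \emph{dimension} of the connected set.

\begin{Proposition}\label{prop:classes}
Let the relations on $Z\subseteq\mathcal P_0$ form a two-dimensional space on which no coordinate vanishes identically. Put two points in the same class if their coordinates are proportional on this space. Then there are at most three classes.
\end{Proposition}
\begin{proof}
Suppose that the classes are $Z_1,\dots,Z_k$ with $k\ge4$. The relations have a basis $\mu,t\mu$, where $\mu$ has no zero entry, the product is entrywise, and $t$ takes distinct real values $t_a$ on the classes $Z_a$. The circuits are the sets $Z\setminus Z_a$. So $Z$ is connected, and $|Z|=2n+3$, where $n$ is its dimension.

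We first replace each class by a single point. Let $M_a=\sum_{u\in Z_a}\mu_u\hat u\hat u^*$, and let $r_a$ be the complex rank of $\{\hat u:u\in Z_a\}$. By \eqref{eq:lift}, the range of $M_a$ lies in the complex spans belonging to both $Z_a$ and $Z\setminus Z_a$. The intersection of these spans has dimension
\[
r_a+\tfrac12|Z\setminus Z_a|-(n+1)=r_a-\tfrac12(|Z_a|-1).
\]
Together with Sylvester's inequality, this gives
\[
2r_a-|Z_a|\le\operatorname{rank}M_a\le r_a-\tfrac12(|Z_a|-1).
\]
Hence $r_a\le(|Z_a|+1)/2$ and $\operatorname{rank}M_a\le1$. The first column of $M_a$ is nonzero, because no nonzero relation is supported on $Z_a$. As $M_a$ is Hermitian, it follows that $M_a=m_a\hat o_a\hat o_a^*$, where
\[
m_a=\sum_{u\in Z_a}\mu_u\ne0,\qquad o_a=\frac1{m_a}\sum_{u\in Z_a}\mu_uu .
\]
Both $h(u,u)$ and, for fixed $u'$, $|h(u,u')|^2$ are linear functions of $\hat u\hat u^*$. Therefore $Z\cup\{o_1,\dots,o_k\}$ is a configuration. A relation on the $o_a$ lifts to a relation on $Z$, so these relations are spanned by $(m_a)$ and $(m_at_a)$. A nonzero one has at most one zero entry. Thus the $o_a$ are distinct and connected, and $k=2n'+3$, where $n'$ is their dimension.

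Next we show that the $o_a$ are collinear. Let $C\subseteq\CC^k$ be the space of values of complex affine functions at these points, so $\dim C=n'+1$. By \eqref{eq:lift}, $C+tC$ is orthogonal to $C$ under the nondegenerate form $\sum_am_a\phi_a\overline{\psi_a}$. Hence $\dim(C+tC)\le n'+2$, and the condition $t\phi\in C$ has codimension at most one in $C$. Imposing it $n'$ times in succession, we find $\phi\ne0$ with $\phi,t\phi,\dots,t^{n'}\phi\in C$.

These vectors are independent. Otherwise $\phi$ would have at most $n'$ nonzero entries, and interpolation would put a coordinate vector in $C$, although such a vector is not orthogonal to itself. So they form a basis of $C$, and
\[
h(o_a,o_b)=\phi_a\overline{\phi_b}\,\Phi(t_a,t_b)
\]
for a polynomial $\Phi$ of degree at most $n'$ in each variable. Let $\overline\Phi$ have the conjugate coefficients. The equation
\[
\Phi(x,x')\overline\Phi(x,x')=\Phi(x,x)\Phi(x',x')
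\]
holds at all points $(t_a,t_b)$ and has degree at most $2n'<k$ in each variable, so it holds identically. Its right side is nonzero. By unique factorization, $\Phi$ is a polynomial in $x$ times a polynomial in $x'$. The Hermitian matrix $(h(o_a,o_b))$ thus has rank one, and its entries are $z_a\overline{z_b}$ for some $z_a$ of modulus one. The $o_a$ have the same Gram matrix as the collinear points $(\sqrt{v_2},z_a/\sqrt2)$. They therefore lie on a line $L$, which is rich for the enlarged configuration.

By Proposition~\ref{prop:line}, the points of $Z$ outside $L$ are orthogonal to its direction, while $o_a$ is not. Since $o_a$ is a combination of points of $Z_a$, each class has a point on $L$. This is impossible, as no three points of $\mathcal P_0$ are collinear.
\end{proof}

\begin{Proposition}\label{prop:count}
A connected set $Y\subseteq\mathcal P_0$ of dimension $n\ge1$ has at most $3n$ points.
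\end{Proposition}
\begin{proof}
We use induction on $n$. Choose $Y_0\subset Y$ maximal among the connected subsets of dimension less than $n$, where single points count as connected. Let its dimension be $n-m$. By maximality, its hull contains no other point of $Y$.

Consider the vectors $\hat u$, $u\in Y\setminus Y_0$, modulo the real span of those of $Y_0$. They are nonzero and span a real space of dimension $2m$. Call a minimal dependent set in this quotient a \emph{cycle}. Call a cycle \emph{attached} if it is independent over the reals before taking the quotient.

Fix a real affine basis $\mathcal B\subseteq Y_0$ of the hull of $Y_0$. An attached cycle forms a circuit together with a nonempty part of $\mathcal B$, so its union with $Y_0$ is connected. By maximality it spans the quotient, and hence it has exactly $2m+1$ points. Some cycle $E$ is attached. Otherwise every dependence in the quotient would be a relation, and no circuit could meet both $Y_0$ and $Y\setminus Y_0$.

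Suppose that there is a point $u\in Y\setminus(Y_0\cup E)$. The dependences of $E\cup\{u\}$ in the quotient form a two-dimensional space, and they correspond bijectively to the relations on $E\cup\{u\}\cup\mathcal B$. Apply Proposition~\ref{prop:classes} to the union of the supports of these relations. It divides $E\cup\{u\}$ into at most three classes, whose complements in $E\cup\{u\}$ are cycles. One class is $\{u\}$. Since $\{u\}$ is not a cycle, $E$ consists of two classes $E_1$ and $E_2$.

At least one of the cycles $E_1\cup\{u\}$ and $E_2\cup\{u\}$ is attached, since otherwise the dependence on $E$ would be a combination of relations. Say the first is attached. Then $|E_1|=2m$ and $|E_2|=1$. The cycle $E_2\cup\{u\}$ has two points, so it is not attached. But two distinct points carry no nonzero relation, which is a contradiction.

Hence $|Y|=|Y_0|+2m+1$. If $|Y_0|\ge2$, induction gives $|Y|\le3(n-m)+2m+1\le3n$. If $|Y_0|=1$, then $|Y|=2n+2$. In that case $n\ge2$, because no three points of $\mathcal P_0$ are collinear, and again $|Y|\le3n$.
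\end{proof}

Now let $Y\subseteq\mathcal P$ be nonempty, and let $n$ be the dimension of its complex \emph{linear} span. No point of $\mathcal P$ is zero, since $v_2>0$, so $n\ge1$. Suppose that $Y$ has $b$ one-point components and $k$ larger components. The larger ones lie in $\mathcal P_0$, and we denote their dimensions by $n_1,\dots,n_k$. Additivity of the real rank gives
\[
b+\sum_{a=1}^k(2n_a+1)\le2n+1 .
\]
If $k=0$, then $|Y|\le2n+1\le3n$. If $k\ge1$, then Proposition~\ref{prop:count} gives
\[
|Y|\le b+3\sum_an_a\le\frac32\Big(b+2\sum_an_a\Big)\le3n .
\]

The Rado--Horn theorem \cite{Hor55} states that a finite set of vectors can be divided into $r$ linearly independent sets if every subset $Y$ satisfies $|Y|\le r\dim\operatorname{span}Y$. So $\mathcal P$ can be divided into three sets that are linearly independent over $\CC$. For each of them, choose a linear functional that equals $1$ on the set and vanishes on the directions of all rich lines. This is possible because $\mathcal P$ is orthogonal to those directions.

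Assign each $u_i$ on a rich line to the set containing the center of that line. Each functional then equals $1$ on all the $u_i$ in its set, so their complex affine hull avoids the origin. The servers are thus divided into three unqualified sets.

Finally, consider a $2$-uniform scheme. It is unpartitioned by Theorem~\ref{thm:partition}. Let $U_1,U_2,U_3$ and $U_1',U_2',U_3'$ be such divisions for $A$ and for $B$. Each server lies in five of the nine sets $U_k\cup U_l'$, so one of these sets has at least $5N/9$ elements. By Proposition~\ref{prop:two}, it does not decode. Together with Theorem~\ref{thm:construction}, this gives our last result.

\begin{Theorem}\label{thm:threshold}
In every recoverable $2$-uniform sharing with $p=1$, the servers can be divided into three unqualified sets. Every $2$-uniform scheme in the model of Section~\ref{sec:model} has $K>5N/9$. For $N\ge27$, the least recovery threshold $K^\star(N)$ of such a scheme satisfies
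\[
\frac{5N}9<K^\star(N)<\frac{5N}9+13 .
\]
\end{Theorem}

\begin{Remark}\label{rem:scope}
The impossibility results do not extend to approximate or average equality. In Example~\ref{ex:pairs}, the pairs become nearly equal when all points lie on a short arc, although interpolation is then badly conditioned. Assigning the shares to the servers at random equalizes the leakage on average. For partitioned matrices, our proofs also use the freedom to vary the block variances in Definition~\ref{def:uniform}. We have not determined what is possible when equality is required for only one fixed input distribution.
\end{Remark}

\end{document}
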